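\documentclass[11pt,oneside]{amsart}
\usepackage{amsbsy,amsmath,amssymb}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\cU{\mathcal{U}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\def\ee{\bs{e}}
\def\ff{\bs{f}}
\def\mm{\bs{m}}
\def\uu{\bs{u}}
\def\vv{\bs{v}}
\def\xx{\bs{x}}
\def\yy{\bs{y}}
\def\zz{\bs{z}}
\def\bS{\bs{S}}
\def\II{\bs{I}}
\def\KK{\bs{K}}
\def\QQ{\bs{Q}}
\def\YY{\bs{Y}}
\def\cEE{\bs{\mathcal{E}}}
\def\curl{\qopname\relax o{curl}}
\def\div{\qopname\relax o{div}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

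\begin{document}

\title[Constrained Gaussian Processes on Rough Domains]{Exact Convergence
Orders of Divergence- or Rotation-free Gaussian Processes on Rough Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the predictive mean of a divergence- or rotation-free Gaussian
process with a kernel of Sobolev order $\tau$ on a bounded domain in $\R^d$,
$d\ge2$, which only has to satisfy a measure density condition. The targets
are restrictions of fields in $H^\beta(\R^d)^d$, $d/2<\beta\le\tau$. We bound
the error by a weighted distance to the constraint. A converse shows that
this distance characterizes, field by field, every $L_2$ interpolation order
$\gamma\le\beta$, $\gamma<\tau$, on quasi-uniform sites. For divergence-free
fields without flux through cavities, and for gradient fields, a
$C^{0,\alpha}$ boundary gives the order $\beta-1+\alpha$, and in general no
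more. For a model domain with one inward cusp we find the worst-case error up
to constants. In the divergence-free case its order increases strictly with
$\tau$ for fixed $\beta$. In these examples we also obtain two-sided bounds
under Gaussian noise.
\end{abstract}

\maketitle

\section{Introduction}

The velocity of an incompressible fluid has no divergence, and a static
electric field has no rotation. When such a field $\vv$ is recovered from its
values at sites $X=\{\xx_1,\ldots,\xx_N\}$ in a domain $\cD\subseteq\R^d$,
the constraint can be built into a Gaussian process by means of the
matrix-valued kernels of Narcowich and Ward \cite{NW}. The predictive mean
then obeys the constraint in all of $\R^d$, whereas $\vv$ obeys it only in
$\cD$. Our goal is to determine what this mismatch costs.

Le Gia, Sloan and Wendland \cite{LSW}, building on \cite{F1,NWW2}, analyze
the predictive mean for a kernel of Sobolev order $\tau$ and a field of
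smoothness $d/2<\beta\le\tau$. For exact data at quasi-uniform sites with
fill distance $h$ their $L_2$ bound is of order $h^\beta$. They take $d=2,3$
and a simply connected domain, with a $C^{\lceil\tau\rceil,1}$ boundary in
the divergence-free case and a Lipschitz boundary in the rotation-free case.
These hypotheses serve to extend $\vv$ to $\R^d$ without violating the
constraint \cite{F1,W}. The direct and inverse theorems of Sun, Dong and Ling
\cite{SDL} also use such an extension. On Lipschitz domains, extensions can
be derived from \cite{KMPT,CM}. On H\"older domains they need not exist, as
Gmeineder and Schiffer \cite{GS} show for $L_p$ fields. Scalar kernel
interpolation on non-Lipschitz domains is considered in \cite{WSH}, but there
no constraint has to be preserved.

We give an error analysis that needs no constrained extension. It applies in
every dimension $d\ge2$, on every bounded domain satisfying a measure density
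condition, to the restriction of every $\vv\in H^\beta(\R^d)^d$. The error is
controlled by a weighted distance $\omega(\vv,t)$ from $\vv$ to the
constrained fields (Theorem \ref{thm:direct}). Conversely, for
$0<\gamma\le\beta$ with $\gamma<\tau$, the $L_2$ interpolation error on
quasi-uniform sites is $O(h^\gamma)$ only if $\omega(\vv,t)=O(t^\gamma)$
(Theorem \ref{thm:inverse}). We then take the worst case over the
divergence-free fields without flux through cavities, or over the gradient
fields. For the former it is given, on every such domain, by the best
constant in a scalar Poincar\'e inequality (Theorem \ref{thm:scalar}).

This leads to convergence orders which, to our knowledge, are new
(Corollary \ref{cor:final}). If the boundary is of class $C^{0,\alpha}$ and
$\nu=1-\alpha$, the order is at least $\beta-\nu$, with equality for some
domains. On a model domain with a single inward $C^{0,\alpha}$ cusp,
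$0<\alpha<1$, the exact divergence-free order is
\[
\frac{\tau(2\beta-\nu)}{2\tau+\nu}\quad(d=2),\qquad\qquad
\frac{\tau\beta}{\tau+\nu}\quad(d\ge3),
\]
with an explicit logarithmic factor for $d=3$. Thus, on the same class of
fields, a smoother prior converges at a strictly higher order.

The bounds of \cite{LSW} are also improved on smooth domains. A suitable
smoothing parameter reduces the power of the mesh ratio from $\tau-\beta$ to
$(\tau-\beta)d/(2\tau)$, and our bound for Gaussian noise on quasi-uniform
sites tends to zero. All our lower bounds concern the $L_2$ norm and
quasi-uniform sites. For rotation-free fields in dimension $d\ge3$ we do not
have a scalar formula for the worst case on a general domain.

\section{Gaussian Processes and Approximation}

We first collect what we need about the kernels and the predictive mean.
Throughout, $d\ge2$ and $d/2<\beta\le\tau$, so that $\beta>1$. Fields smoother
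than the kernel are covered by taking $\beta=\tau$. The set $\cD$ is bounded,
open and connected. We write $\|\cdot\|_\mu$ for the norm of $H^\mu(\R^d)$ or
$H^\mu(\R^d)^d$. Constants, including those hidden in $\lesssim$ and
$\asymp$, may depend on $\cD$, the kernel and the exponents. They do not
depend on the field, the data, the sites or the scale and smoothing
parameters.

\subsection{Divergence- and Rotation-Free Kernels}

The two cases are treated together. A field is called {\em constrained} if
$\div\uu=0$ in the first case, and if
$\curl\uu:=(\partial_iu_k-\partial_ku_i)_{i,k}=0$ in the second. Accordingly,
let
\[
\cL=-\Delta I+\nabla\nabla^{\rm T}\qquad\mbox{or}\qquad
\cL=-\nabla\nabla^{\rm T}.
\]
Then $\cL\ff$ is constrained for every $\ff$, and $\cL\uu=-\Delta\uu$ for
constrained $\uu$.

Let $\Phi\in W_1^2(\R^d)\cap C^2(\R^d)$ satisfy
$\widehat\Phi(\bs\xi)\asymp(1+|\bs\xi|^2)^{-\tau-1}$. The kernel
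$\KK(\xx,\yy)=(\cL\Phi)(\xx-\yy)$ is positive definite. Its reproducing kernel
Hilbert space $\cH$ on $\R^d$ consists of the constrained fields for which
\[
\|\uu\|_\cH^2\asymp\int_{\R^d}|\widehat\uu(\bs\xi)|^2\,|\bs\xi|^{-2}
(1+|\bs\xi|^2)^{\tau+1}\,d\bs\xi
\]
is finite, see \cite{F2} and \cite[Section 3]{LSW}. Hence
$\|\uu\|_\tau\lesssim\|\uu\|_\cH$. Moreover, a constrained field built from
first derivatives of a potential has its $\cH$ norm bounded by the
$H^{\tau+1}$ norm of that potential. In particular,
$\|\cL\ff\|_\cH\lesssim\|\ff\|_{\tau+2}$.

\subsection{The Predictive Mean}

We observe $\YY=\vv|X+\cEE$, where
$\cEE=(\bs\epsilon_1,\ldots,\bs\epsilon_N)$ is the noise. For the prior
${\rm GP}(\bs0,\KK)$ and a smoothing parameter $\lambda\ge0$, the predictive
mean is
\[
\mm_{N,\lambda}=\QQ\YY:=\KK(\cdot,X)(\KK(X,X)+\lambda I)^{-1}\YY .
\]
A prior mean $\mm\neq\bs0$ is handled by replacing $\vv$ with $\vv-\mm$. We
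write $\QQ\uu=\QQ(\uu|X)$, and $\II_X$ for $\QQ$ if $\lambda=0$. The field
$\II_X\YY$ is the interpolant of least norm. For $\lambda>0$, the field
$\QQ\YY$ minimizes $\|\YY-\uu|X\|_{\ell_2}^2+\lambda\|\uu\|_\cH^2$ over $\cH$.
Consequently, for $\uu\in\cH$ and $\lambda\ge0$,
\begin{equation}\label{eq:Q}
\begin{gathered}
\|\QQ\uu\|_\cH\le\|\uu\|_\cH,\qquad
\|\uu-\QQ\uu\|_{\ell_2(X)}\le\sqrt\lambda\,\|\uu\|_\cH,\\
\|\QQ\YY\|_{\ell_2(X)}\le\|\YY\|_{\ell_2}.
\end{gathered}
\end{equation}

Fill distance, separation radius and mesh ratio are denoted by
\[
h=\sup_{\xx\in\cD}\min_j|\xx-\xx_j|,\qquad
q=\tfrac12\min_{j\ne k}|\xx_j-\xx_k|,\qquad \rho=h/q .
\]
We always assume $h\le h_0$, where $h_0\le1$ is a small constant fixed in
Lemma \ref{lem:sob}. Then $N\ge2$ and $q\le h$. The parameter $\lambda$ will
enter only through the {\em effective scales}
\[
h_\lambda=\min\{1,(h^\tau+\sqrt\lambda\,h^{d/2})^{1/\tau}\},\qquad
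q_\lambda=\min\{1,(q^\tau+\sqrt\lambda\,q^{d/2})^{1/\tau}\},
\]
which equal $h$ and $q$ if $\lambda=0$ and satisfy
$q\le q_\lambda\le h_\lambda\le\rho q_\lambda$. For $\lambda=0$ the next lemma
is the stability estimate of \cite{F2}.

\begin{lemma}\label{lem:stab}
For all data,
$\|\QQ\YY\|_\cH\lesssim q_\lambda^{-\tau}q^{d/2}\|\YY\|_{\ell_2}$.
\end{lemma}

\begin{proof}
For $\yy\in\R^d$ the field $\cL(|\xx|^2\yy)$ equals $-2(d-1)\yy$ or $-2\yy$.
Hence there is a smooth $\psi$, compactly supported in the open unit ball,
with $\cL(\psi\yy)(\bs0)=\yy$ for all $\yy$. Put
$\ff=q^2\sum_j\psi((\cdot-\xx_j)/q)\yy_j$. The terms have disjoint supports,
so $\cL\ff|X=\YY$ and $\|\ff\|_k\lesssim q^{2+d/2-k}\|\YY\|_{\ell_2}$ for
integers $k\ge0$. By interpolation this also holds for $k=\tau+2$, and
\eqref{eq:Q} gives $\|\QQ\YY\|_\cH\lesssim q^{d/2-\tau}\|\YY\|_{\ell_2}$.
Comparing the minimizer with the zero field gives
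$\sqrt\lambda\|\QQ\YY\|_\cH\le\|\YY\|_{\ell_2}$. Together these yield
$(q^{\tau-d/2}+\sqrt\lambda)\|\QQ\YY\|_\cH\lesssim\|\YY\|_{\ell_2}$.
\end{proof}

\section{Vector-Valued Approximation on Rough Domains}

In this section we measure how well a field on $\cD$ can be approximated from
$\cH$. No data sites are involved, except in Lemma \ref{lem:sob}. The
following condition is in force for the rest of the paper.

\begin{assumption}\label{ass:D}
There is a $c>0$ such that $|\cD\cap B(\xx,r)|\ge cr^d$ for all $\xx\in\cD$
and $0<r\le1$.
\end{assumption}

This {\em measure density condition} follows from an interior cone condition,
and it holds on every Sobolev extension domain \cite{HKT}. By Lebesgue's
density theorem it implies $|\partial\cD|=0$. We fix $R$ with
$\cD\subseteq B(\bs0,R)$ and set
\[
\cB=B(\bs0,R+5),\qquad \cU=\R^d\setminus\overline\cD,\qquad
\delta(\xx)=\dist(\xx,\cD).
\]
The bounded components of the exterior $\cU$ are called {\em cavities}.
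Target fields are always taken from $H^\beta(\R^d)^d$, with no constraint
outside $\cD$. On a Lipschitz domain their restrictions make up the usual
space $H^\beta(\cD)^d$.

\subsection{Sobolev Spaces}

Fix an integer $M>\tau+2$. For $0<\mu<M$ the identity
$H^\mu=(L_2,H^M)_{\mu/M,2}$ gives
\begin{equation}\label{eq:sum}
\Big\|\sum_{j\ge0}f_j\Big\|_\mu^2\lesssim
\sum_{j\ge0}4^{j\mu}\big(\|f_j\|_0+2^{-jM}\|f_j\|_M\big)^2 .
\end{equation}
Fix a radial $\eta\in C_c^\infty(B(\bs0,1))$ with integral one whose moments
of orders $1,\ldots,M-1$ vanish, and let $\eta_t=t^{-d}\eta(\cdot/t)$. For
$0<t\le1$ let $\chi_t$ be a smooth function which equals one on $\cD$, is
supported in $\{\delta\le t\}$, and has $k$-th derivatives of size
$O(t^{-k})$. For $0\le\mu\le\mu'\le\tau$ we have the standard bounds
\begin{equation}\label{eq:moll}
\begin{gathered}
\|f-\eta_t*f\|_\mu\lesssim t^{\mu'-\mu}\|f\|_{\mu'},\qquad
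\|\eta_t*f\|_{\mu'}\lesssim t^{\mu-\mu'}\|f\|_\mu,\\
\|\chi_t(\eta_t*f)\|_\mu\lesssim t^{-\mu}\|f\|_{L_2(\{\delta\le2t\})}.
\end{gathered}
\end{equation}

For a dyadic cube $Q$ of side $\ell_Q$, let $B_Q$ be the concentric ball of
radius $L\ell_Q$, where $L\ge\sqrt d+4$ is any fixed number. Let $E_p(f,Q)$
be the distance in $L_p(B_Q)$ from $f$ to the polynomials of degree less than
$M$. The following estimates are classical, see \cite{Do}. We recall the
short argument.

\begin{lemma}\label{lem:osc}
Let $0<\mu\le\tau$. With sums over all dyadic cubes,
$\sum_Q\ell_Q^{-2\mu}E_2(f,Q)^2\lesssim\|f\|_\mu^2$. If $\mu>d/2$, then also
$\sum_Q\ell_Q^{d-2\mu}E_\infty(f,Q)^2\lesssim\|f\|_\mu^2$.
\end{lemma}

\begin{proof}
Write $f=\sum_{i\ge0}f_i$, where $\widehat{f_i}$ vanishes for $|\bs\xi|>2^i$
and $\sum_i4^{i\mu}\|f_i\|_0^2\lesssim\|f\|_\mu^2$. Taylor's formula and the
inequalities of Bernstein and Plancherel--P\'olya give
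\[
\Big(\sum_{\ell_Q=2^{-j}}\ell_Q^dE_\infty(f_i,Q)^2\Big)^{1/2}\lesssim
\|f_i\|_0\cdot\begin{cases}2^{(i-j)M},&i\le j,\\ 2^{(i-j)d/2},&i>j.\end{cases}
\]
For $(\sum_QE_2(f_i,Q)^2)^{1/2}$ the same bound holds, with the factor $1$
when $i>j$. Multiply by $2^{j\mu}$, sum over $i$, and apply Young's inequality
for sequences.
\end{proof}

We next show that Assumption \ref{ass:D} suffices for a Hardy inequality and
for a sampling inequality of the type introduced in \cite{NWW1,WR}.

\begin{lemma}\label{lem:sob}
Let $0<\mu\le\tau$, $f\in H^\mu(\R^d)$ and $0<t\le1$. Then
\begin{align}
\|(1+\delta/t)^{-\mu}f\|_0&\lesssim t^\mu\|f\|_\mu+\|f\|_{L_2(\cD)},
\label{eq:weighted}\\
\|\delta^{-\mu}f\|_{L_2(\cU)}&\lesssim\|f\|_\mu\qquad\mbox{if $f=0$ on $\cD$}.
\label{eq:hardy}
\end{align}
There is an $h_0>0$ such that, for $\mu>d/2$ and $h\le h_0$,
\begin{align}
q^{d/2}\|f\|_{\ell_2(X)}&\lesssim\|f\|_0+q^\mu\|f\|_\mu,\label{eq:discrete}\\
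\|f\|_{L_2(\cD)}&\lesssim h^\mu\|f\|_\mu+h^{d/2}\|f\|_{\ell_2(X)}.
\label{eq:sampling}
\end{align}
\end{lemma}

\begin{proof}
If a measurable subset $A$ of a ball $B$ has $|A|\gtrsim|B|$, then
polynomials $\pi$ of degree less than $M$ satisfy the Remez inequality
$\|\pi\|_{L_\infty(B)}\lesssim|B|^{-1/2}\|\pi\|_{L_2(A)}$, see \cite{BG}.

Let $\ell_Q=\ell\le1$ and let $Q$ meet $\{\delta\le2\ell\}$. Then
$|B_Q\cap\cD|\gtrsim|B_Q|$, and therefore
$\|f\|_{L_2(B_Q)}\lesssim E_2(f,Q)+\|f\|_{L_2(B_Q\cap\cD)}$. Summation gives
\[
\|f\|_{L_2(\{\delta\le2\ell\})}^2\lesssim
\sum_{\ell_Q=\ell}E_2(f,Q)^2+\|f\|_{L_2(\cD)}^2 .
\]
With a sum over dyadic $\ell\in(t/2,1]$ we have
$(1+\delta/t)^{-2\mu}\lesssim t^{2\mu}+\sum_\ell(t/\ell)^{2\mu}
1_{\{\delta\le2\ell\}}$. Hence Lemma \ref{lem:osc} yields \eqref{eq:weighted}.
Dividing by $t^\mu$ and letting $t\to0$ gives \eqref{eq:hardy}.

For \eqref{eq:discrete}, sum the squares of
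$\|f\|_{L_\infty(B_Q)}\lesssim E_\infty(f,Q)+\ell_Q^{-d/2}\|f\|_{L_2(B_Q)}$
over the cubes of one side length $\ell\asymp q$. Each of them contains a
bounded number of sites.

For \eqref{eq:sampling}, take a dyadic $\ell$ with $L'h\le\ell<2L'h\le1$,
where $L'\ge1$. Let $\ell_Q=\ell$ and $\xx\in Q\cap\cD$. Every point of
$A=\cD\cap B(\xx,\ell)$ lies within distance $h$ of $X\cap B_Q$. By the
inequalities of Remez and Markov,
\[
\|\pi\|_{L_\infty(B_Q)}\le C\sup_A|\pi|\le C\max_{X\cap B_Q}|\pi|
+\frac{C'}{L'}\|\pi\|_{L_\infty(B_Q)} .
\]
Fix $L'\ge2C'$ and $h_0\le1/(2L')$. Then the last term can be absorbed, and
$\|f\|_{L_\infty(B_Q)}\lesssim E_\infty(f,Q)+\max_{X\cap B_Q}|f|$. Square,
multiply by $\ell^d$ and sum over $Q$.
\end{proof}

\subsection{The Distance to the Constraint}

The following quantity takes the place of the extension operator.

\begin{definition}
For $\vv\in H^\beta(\R^d)^d$ and $0<t\le1$, let
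\[
\omega(\vv,t)=\min\big\{\|(1+\delta/t)^{-\tau}(\vv-\zz)\|_{L_2(\cB)}:
\zz\in L_2(\cB)^d\mbox{ constrained in }\cB\big\}.
\]
\end{definition}

The constraint is meant in the sense of distributions. The field $\zz$ need
not be smooth and need not agree with $\vv$ anywhere. Note that
$\omega(\vv,t)$ is nondecreasing in $t$, while $t^{-\tau}\omega(\vv,t)$ is
nonincreasing.

\begin{theorem}\label{thm:K}
Let $\vv\in H^\beta(\R^d)^d$ and $0<t\le1$.
\begin{enumerate}
\item There are $\bS\in\cH$ and $\ee\in H^\beta(\R^d)^d$ with $\vv=\bS+\ee$ on
$\cD$ and
\[
t^\tau\|\bS\|_\cH+\|\ee\|_0+t^\beta\|\ee\|_\beta\lesssim
t^\beta\|\vv\|_\beta+\omega(\vv,t).
\]
\item For every $\bS\in\cH$,
\begin{equation}\label{eq:converse}
\omega(\vv,t)\lesssim t^\beta\|\vv\|_\beta+t^\tau\|\bS\|_\cH
+\|\vv-\bS\|_{L_2(\cD)} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For the first statement we may assume $t=2^{-J}$. Let $t_j=2^{-j}$, let $\zz$
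attain $\omega(\vv,t)$, and put $A=t^\beta\|\vv\|_\beta+\omega(\vv,t)$. We
construct $\bS\in\cH$ with $\bS=\eta_t*\zz$ on $\cD$ by cutting off a
potential of each dyadic piece of $\zz$ at its own scale.

The field $\uu=\eta*\zz$ is smooth and constrained on $B(\bs0,R+4)$. There,
$\uu$ and each of its derivatives are bounded by a multiple of
$\|\zz\|_{L_2(\cB)}\lesssim t^{-\tau}A$. By the Poincar\'e lemma,
$u_i=\sum_k\partial_kP_{ik}$ in the divergence-free case and $\uu=\nabla P$ in
the rotation-free case, where
\[
P_{ik}(\xx)=\int_0^1s^{d-2}\big(u_i(s\xx)x_k-u_k(s\xx)x_i\big)ds,\qquad
P(\xx)=\int_0^1\uu(s\xx)\cdot\xx\,ds .
\]
Multiplying the potential by $\chi_1$ produces a constrained field $\bS_0$
with $\bS_0=\eta*\zz$ on $\cD$ and $\|\bS_0\|_\cH\lesssim t^{-\tau}A$.

The function $\eta-\eta_2$ is radial and has mean zero. By Newton's theorem it
equals $-\Delta\theta$ for a smooth $\theta$ supported in $\{|\xx|\le2\}$, and
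$\widehat\theta(\bs\xi)=O(|\bs\xi|^{M-2})$ at the origin. With
$\theta_r=r^{-d}\theta(\cdot/r)$, let
\[
\ff_j=t_j^2\,\chi_{t_j}(\theta_{t_j}*\zz),\qquad
\bS=\bS_0+\sum_{j=1}^J\cL\ff_j .
\]
Since $\theta_{t_j}*\zz$ is constrained on $\cD$, we have
$\cL\ff_j=(\eta_{t_j}-\eta_{t_{j-1}})*\zz$ there. Thus $\bS=\eta_t*\zz$ on
$\cD$.

To bound the norm, split $\zz=\vv-(\vv-\zz)$. Leibniz' rule shows
$\|\ff_j\|_0+t_j^M\|\ff_j\|_M\lesssim t_j^2(a_j+b_j)$, where
\[
a_j=\|\theta_{t_j}*\vv\|_0+t_j^M\|\theta_{t_j}*\vv\|_M,\qquad
b_j=\|\vv-\zz\|_{L_2(\{\delta\le3t_j\})}.
\]
As $M-2>\beta$, Plancherel's theorem gives
$\sum_jt_j^{-2\beta}a_j^2\lesssim\|\vv\|_\beta^2$. Summing a geometric series
under the integral gives
\[
\sum_{j=1}^Jt_j^{-2\tau}b_j^2\lesssim
\|(t+\delta)^{-\tau}(\vv-\zz)\|_{L_2(\cB)}^2=t^{-2\tau}\omega(\vv,t)^2 .
\]
By \eqref{eq:sum},
$\|\sum_j\ff_j\|_{\tau+2}^2\lesssim\sum_{j\le J}t_j^{-2\tau}(a_j+b_j)^2
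\lesssim t^{-2\tau}A^2$. Hence $t^\tau\|\bS\|_\cH\lesssim A$. The field
\[
\ee=\vv-\eta_t*\vv+\chi_t\big(\eta_t*(\vv-\zz)\big)
\]
equals $\vv-\bS$ on $\cD$ and satisfies the stated bounds by \eqref{eq:moll}.

For the second statement, take $\zz=\bS$ in the definition of $\omega$ and
write $\vv-\bS=(\vv-\eta_t*\vv)+(\eta_t*\vv-\bS)$. Apply \eqref{eq:weighted}
with $\mu=\tau$ to the second term, and then use \eqref{eq:moll}.
\end{proof}

\subsection{The Worst Case}

We now maximize $\omega$ over the natural class of targets.

\begin{definition}
In the divergence-free case, $\vv\in H^\beta(\R^d)^d$ is {\em admissible} if
$\div\vv=0$ in $\cD$ and $\int_G\div\vv\,d\xx=0$ for every cavity $G$. In the
rotation-free case, it is admissible if it is a gradient in $\cD$. The
{\em profile} of $\cD$ is
\[
\Theta(t)=t^\beta+\sup\{\omega(\vv,t):\vv\mbox{ admissible},\
\|\vv\|_\beta\le1\},\qquad0<t\le1 .
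\]
\end{definition}

The profile has the same monotonicity properties as $\omega$.

\begin{remark}\label{rem:shell}
On a Lipschitz domain, the integral over $G$ is the flux through $\partial G$.
On a simply connected domain, every rotation-free field is a gradient. So the
fields in \cite{LSW} are admissible, except for those with nonzero flux
through a cavity when $d=3$. These have to be excluded there as well, for the
well-known reason recalled in \cite[Example 2.2]{GS}. The shell
$\cD=\{1<|\xx|<2\}\subseteq\R^3$ is simply connected, and every
divergence-free field on $\R^3$ is orthogonal in $L_2(\cD)^3$ to
$\vv=\xx/|\xx|^3$. Hence the predictive mean cannot converge to $\vv$.
\end{remark}

In the divergence-free case the profile is determined by a scalar problem.
Let
\[
J_t(\phi)=\int_\cB(1+\delta/t)^{2\tau}|\nabla\phi|^2\,d\xx ,
\]
and let $\Gamma(t)$ be the best constant in
\begin{equation}\label{eq:Gamma}
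\sum_G\min_{c_G}\int_G\delta^{2\beta-2}|\phi-c_G|^2\,d\xx\le
\Gamma(t)^2J_t(\phi),\qquad\phi\in C_c^\infty(\cB).
\end{equation}
Here $G$ runs through the components of $\cU$, with $c_G\in\R$ for cavities
and $c_G=0$ for the unbounded component. The duality between the divergence
equation and Poincar\'e inequalities is classical, see \cite{DMRT}. What
matters here is that $J_t$ also charges $\cD$ itself.

\begin{theorem}\label{thm:scalar}
In the divergence-free case, $\Theta(t)\asymp t^\beta+\Gamma(t)$. If there are
no cavities, then
\[
\Theta(t)^2\asymp t^{2\beta}+\sup_F
\frac{\int_F\delta^{2\beta-2}\,d\xx}{{\rm cap}_t(F)},
\]
where $F$ runs through the compact subsets of $\cB$ of positive measure and
${\rm cap}_t(F)=\inf\{J_t(\phi):\phi\in C_c^\infty(\cB),\ \phi\ge1\mbox{ on }F\}$.
\end{theorem}

\begin{proof}
The constrained fields in $L_2(\cB)^d$ form the orthogonal complement of
$\nabla H_0^1(\cB)$. The projection theorem therefore gives
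\begin{equation}\label{eq:dual}
\omega(\vv,t)=\sup_{0\ne\phi\in C_c^\infty(\cB)}J_t(\phi)^{-1/2}
\int\phi\,\div\vv\,d\xx .
\end{equation}
Let $\vv$ be admissible and $g=\div\vv$. Then
$\int\phi g=\sum_G\int_G(\phi-c_G)g$, and
$\|\delta^{1-\beta}g\|_{L_2(\cU)}\lesssim\|\vv\|_\beta$ by \eqref{eq:hardy}.
The Cauchy--Schwarz inequality yields
$\omega(\vv,t)\lesssim\Gamma(t)\|\vv\|_\beta$.

Conversely, let $\phi\in C_c^\infty(\cB)$. Take a Whitney decomposition of
$\cU$ into dyadic cubes $Q$ with $\delta\asymp\ell_Q$ on $Q$. Let $\psi_Q$ be
a rescaled copy of a fixed bump function, supported inside $Q$ and with
integral one. Put $\phi_Q=\int\psi_Q\phi$ and $m_Q=\ell_Q^{d+2\beta-2}$. For a
cavity $G$ choose $c_G$ with $\sum_{Q\subseteq G}m_Q(\phi_Q-c_G)=0$. Define
\[
g=\sum_G\sum_{Q\subseteq G}m_Q(\phi_Q-c_G)\psi_Q,\qquad
A^2=\sum_G\sum_{Q\subseteq G}m_Q|\phi_Q-c_G|^2<\infty .
\]
Then $g$ is supported in a fixed bounded set, vanishes on $\cD$, has integral
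zero over each cavity, and satisfies $\int\phi g=A^2$. Grouping the cubes by
size and using \eqref{eq:sum} gives $\|g\|_{\beta-1}\lesssim A$.

Let $\vv$ be the gradient of the Newtonian potential $\Delta^{-1}g$,
multiplied by a fixed cut-off function that equals one on $\cB$. This field is
admissible, and $\|\vv\|_\beta\lesssim A$ by elliptic regularity. Now
\eqref{eq:dual} shows $A^2\lesssim\Theta(t)^2J_t(\phi)$. By the Poincar\'e
inequality on each cube, the left-hand side of \eqref{eq:Gamma} is at most a
multiple of
\[
A^2+\int\delta^{2\beta}|\nabla\phi|^2\,d\xx\le A^2+t^{2\beta}J_t(\phi).
\]
Hence $\Gamma(t)\lesssim\Theta(t)$.

If there are no cavities, Maz'ya's isocapacitary criterion
\cite[Section 2.3]{Ma} states that $\Gamma(t)^2$ lies between the supremum
over $F$ and four times this supremum.
\end{proof}

For rotation-free fields we have a sufficient condition for the smallest
possible profile. Recall that $\cD$ is {\em quasiconvex} if any
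$\xx,\yy\in\cD$ are joined in $\cD$ by a curve of length at most
$C|\xx-\yy|$. The proof adapts Whitney's extension method.

\begin{proposition}\label{prop:qc}
In the rotation-free case, $\Theta(t)\asymp t^\beta$ if $\cD$ is quasiconvex.
\end{proposition}

\begin{proof}
Let $\vv=\nabla P$ in $\cD$. Tile $\R^d$ by the maximal dyadic cubes with
$10\sqrt d\,\ell_Q\le\inf_Q(t+\delta)$. Then $t+\delta\asymp\ell_Q$ on $2Q$.
Take a smooth partition of unity $\varphi_Q$ with
$\supp\varphi_Q\subseteq2Q$ and $|\nabla\varphi_Q|\lesssim1/\ell_Q$, and points
$\xx_Q\in\cD$ with $\dist(\xx_Q,Q)\lesssim\ell_Q$. Choose $L$ so large that,
whenever $2Q$ meets $2Q'$, the ball $B_Q$ contains $2Q'$ and a curve in $\cD$
of length $O(\ell_Q)$ from $\xx_Q$ to $\xx_{Q'}$.

Let the polynomial field $\bs\pi$ attain $E_\infty(\vv,Q)$, and set
\[
P_Q(\xx)=P(\xx_Q)+\int_0^1\bs\pi(\xx_Q+s(\xx-\xx_Q))\cdot(\xx-\xx_Q)\,ds .
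\]
Differentiation shows
$|\nabla P_Q-\bs\pi|\lesssim\ell_Q\|\curl\bs\pi\|_{L_\infty(B_Q)}$ on $B_Q$.
On the unit ball, the $L_\infty$ and $H^{-1}$ norms of polynomials of degree
less than $M$ are equivalent. Applying this, after scaling, to
$\curl\bs\pi=\curl(\bs\pi-\vv)+\curl\vv$, we find
\[
e_Q:=\|\vv-\nabla P_Q\|_{L_\infty(B_Q)}\lesssim E_\infty(\vv,Q)
+\ell_Q^{1-d/2}\|\curl\vv\|_{L_2(B_Q)} .
\]
If $2Q$ meets $2Q'$, integration along the curve gives
$|P_Q(\xx_{Q'})-P(\xx_{Q'})|\lesssim\ell_Qe_Q$. Hence
$|P_Q-P_{Q'}|\lesssim\ell_Q(e_Q+e_{Q'})$ on the convex set $B_Q\cap B_{Q'}$,
which contains $Q$.

Let $\zz=\nabla\sum_{Q'}\varphi_{Q'}P_{Q'}$. On $Q$ we have
$\zz=\nabla P_Q+\sum_{Q'}\nabla(\varphi_{Q'}(P_{Q'}-P_Q))$. Consequently,
\begin{align*}
t^{-2\beta}\omega(\vv,t)^2&\le\|(t+\delta)^{-\beta}(\vv-\zz)\|_0^2
\lesssim\sum_Q\ell_Q^{d-2\beta}e_Q^2\\
&\lesssim\|\vv\|_\beta^2+\|\delta^{1-\beta}\curl\vv\|_{L_2(\cU)}^2
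\lesssim\|\vv\|_\beta^2 .
\end{align*}
Here we used Lemma \ref{lem:osc}, then
$\sum_Q\ell_Q^{2-2\beta}1_{B_Q}\lesssim\delta^{2-2\beta}$, which holds because
$\delta\lesssim\ell_Q$ on $B_Q$, and finally \eqref{eq:hardy}.
\end{proof}

\subsection{H\"older Domains}

The boundary is of class $C^{0,\alpha}$ if, near each boundary point and after
a rigid motion, $\cD$ agrees with a subgraph $\{x_d<f(\xx')\}$, where
$f\in C^{0,\alpha}(\R^{d-1})$. Inequality \eqref{eq:BS} below is of the type
proved in \cite{BS,ADL}.

\begin{theorem}\label{thm:holder}
Let $0<\alpha\le1$. If $\cD$ satisfies Assumption \ref{ass:D} and has a
$C^{0,\alpha}$ boundary, then $\Theta(t)\lesssim t^{\beta-1+\alpha}$ for both
constraints. For each $d$ and $\alpha$ there is such a domain on which
$\Theta(t)\asymp t^{\beta-1+\alpha}$ for both constraints and all
$d/2<\beta\le\tau$.
\end{theorem}

\begin{proof}
Put $\gamma=\beta-1+\alpha$ and note that
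$\delta^\gamma\le t^\gamma(1+\delta/t)^\tau$. Cover $\partial\cD$ by finitely
many cylinders $U_i$, each of the form $U'\times(-a,a)$ in its own
coordinates, with $|f|<a/2$ on $U'$. We take them so small that, in $U_i$,
$\delta$ is the distance to the full subgraph. Then $\delta$ is nondecreasing
in $x_d$, and $x_d-f(\xx')\lesssim\delta(\xx)^\alpha$ in $U_i\cap\cU$. Each
set $U_i\cap\cU$ is connected, so $\cU$ has finitely many components. Let
$\varphi_i\in C_c^\infty(U_i)$ sum to one near $\partial\cD$.

Define $T_iF(\xx)=\int_{f(\xx')}^{x_d}F(\xx',s)\,ds$ on $U_i\cap\cU$. For
$\kappa\ge0$ we have
$\delta^{-\kappa-\alpha}|T_iF|\lesssim(x_d-f(\xx'))^{-1}T_i(\delta^{-\kappa}|F|)$.
Hardy's inequality on vertical lines therefore gives
\begin{equation}\label{eq:T}
\|\delta^{-\kappa-\alpha}T_iF\|_{L_2(U_i\cap\cU)}\lesssim
\|\delta^{-\kappa}F\|_{L_2(U_i\cap\cU)} .
\end{equation}

{\em The divergence-free case.} We claim that for $\kappa\ge0$ and
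$\phi\in C_c^\infty(\cB)$ there are constants $c_G$, with $c_G=0$ for the
unbounded component, such that
\begin{equation}\label{eq:BS}
\|\delta^\kappa(\phi-c_G)\|_{L_2(G)}\lesssim
\|\delta^{\kappa+\alpha}\nabla\phi\|_{L_2(G)} .
\end{equation}
Let $\psi=\phi-c_G$. Since $\varphi_i\psi=-T_i^*\partial_d(\varphi_i\psi)$,
the adjoint of \eqref{eq:T} leads to
\[
\|\delta^\kappa\psi\|_{L_2(G)}\lesssim
\|\delta^{\kappa+\alpha}\nabla\psi\|_{L_2(G)}
+\|\delta^{\kappa+\alpha}\psi\|_{L_2(G)} .
\]
For a small fixed $\varepsilon$, the part of the last term on
$\{\delta<\varepsilon\}$ is absorbed on the left. The remaining part lives on
a fixed compact subset of $G$, which lies in a smooth bounded domain
$G'\Subset G$. We bound it by the Poincar\'e inequality on $G'$. For a cavity
we let $c_G$ be the mean of $\phi$ over $G'$. For the unbounded component we
choose $G'$ to reach beyond $\overline\cB$, where $\phi=0$. This proves
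\eqref{eq:BS}. Taking $\kappa=\beta-1$ gives $\Gamma(t)\lesssim t^\gamma$, and
Theorem \ref{thm:scalar} applies.

{\em The rotation-free case.} Let $\vv=\nabla P$ in $\cD$ and
$\|\vv\|_\beta\le1$. The field $\vv$ is bounded and $\cD$ has finite inner
diameter, so we can arrange $|P|\lesssim1$. In $U_i$ put
\[
P_i(\xx)=P(\xx',-3a/4)+\int_{-3a/4}^{x_d}v_d(\xx',s)\,ds .
\]
Then $P_i\in H^1(U_i)$, $|P_i|\lesssim1$, and $P_i=P$ on $U_i\cap\cD$. On
$U_i\cap\cU$ we have $\partial_kP_i-v_k=T_i(\partial_kv_d-\partial_dv_k)$. By
\eqref{eq:T} and \eqref{eq:hardy},
\[
\|\delta^{-\gamma}(\nabla P_i-\vv)\|_{L_2(U_i\cap\cU)}\lesssim1 .
\]
Let $\xx\in\supp\varphi_i\cap\supp\varphi_j$ with $0<\delta(\xx)<\varepsilon$.
The segment over which $T_i$ integrates has length $O(\varepsilon^\alpha)$, so
it lies in $U_j$ if $\varepsilon$ is small. At almost all such points
$|P_i-P_j|\le T_i(1_{U_j}|\nabla P_i-\nabla P_j|)$. By \eqref{eq:T}, the $L_2$
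norm of $\delta^{-\gamma}(P_i-P_j)$ over these points is bounded.

On $\{\delta<\varepsilon\}$ let
$\widetilde P=(1-\sum_i\varphi_i)P+\sum_i\varphi_iP_i$, where for small
$\varepsilon$ the first term vanishes outside $\cD$. Then $\widetilde P=P$ in
$\cD$, and on $\cU\cap\supp\varphi_j$,
\[
\nabla\widetilde P-\vv=\sum_i\varphi_i(\nabla P_i-\vv)
+\sum_i(P_i-P_j)\nabla\varphi_i .
\]
Take a cut-off $\chi\in C_c^\infty(\{\delta<\varepsilon\})$ that equals one on
$\{\delta\le\varepsilon/2\}$. The field $\zz=\nabla(\chi\widetilde P)$ equals
$\vv$ in $\cD$ and satisfies
$\|\delta^{-\gamma}(\vv-\zz)\|_{L_2(\cU)}\lesssim1$. Hence
$\omega(\vv,t)\lesssim t^\gamma$.

{\em Sharpness.} For $\alpha=1$ there is nothing to prove, so let $\alpha<1$.
Put $w_k=2^{-k}$, $r_k=w_k^\alpha$, $a_1=0$ and
$a_{k+1}=a_k+\lceil r_k/w_k\rceil w_k$. The $a_k$ have a finite limit
$a_\infty$. Let $b$ be the continuous $1$-periodic function which is $0$ on
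$[-\frac14,\frac14]$, is $1$ on $[\frac38,\frac58]$ and is linear in between.
Let $f(x_1)=r_kb((x_1-a_k)/w_k)$ on $[a_k,a_{k+1}]$ and $f=0$ elsewhere. We
consider the comb
\begin{equation}\label{eq:comb}
\cD=\{-1<x_1<a_\infty+1,\ -1<x_2<f(x_1)\}\times(0,1)^{d-2}.
\end{equation}
The teeth have height $w_k^\alpha$ and slope $8w_k^{\alpha-1}$, so
$f\in C^{0,\alpha}$. Thus the boundary is of class $C^{0,\alpha}$, where at
edges one takes graphs in a diagonal direction.

Assumption \ref{ass:D} only needs checking for a disc of radius $\varrho$ in
the $(x_1,x_2)$-plane centered in a tooth of generation $k$. If
$\varrho\le w_k$, the square of side $\varrho/8$ that extends from the center
downwards and towards the axis of the tooth lies in the comb. If
$w_k\le\varrho\le4r_k$, the columns below the flat tops fill a fixed share of
the disc. If $\varrho\ge4r_k$, the base $\{x_2<0\}$ does.

Now fix a large $k$ and write $w=w_k$, $r=r_k$. On the cube
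$W=(a_k,a_k+r)\times(0,r)^{d-1}$ we have $\delta\le w$. Let
$\psi\in C_c^\infty(W)$ be the translate and dilate of a fixed nonzero bump
function. Let $\widetilde b$ be smooth and $1$-periodic with $\widetilde b'=1$
on $[\frac14,\frac34]$, and put $g(\xx)=w\widetilde b((x_1-a_k)/w)$. Then
$|g|\lesssim w$, and $\partial_1g=1$ on $W\cap\cD$. With the unit vectors
$\ee_1,\ee_2$ and $\nabla^\perp=(-\partial_2,\partial_1,0,\ldots,0)^{\rm T}$,
define in the divergence-free and the rotation-free case, respectively,
\begin{align*}
\vv&=\psi\ee_2+g\nabla^\perp\psi,&\bs\zeta&=-r^2\nabla\partial_2\psi,\\
\vv&=\psi\ee_1+g\nabla\psi,&\bs\zeta&=r^2\nabla^\perp\partial_2\psi .
\end{align*}
On $\cD$, the field $\vv$ equals $\nabla^\perp(g\psi)$ or $\nabla(g\psi)$.
There are no cavities, so it is admissible. Since $\beta>1$,
\[
\|\vv\|_\beta\lesssim r^{d/2}\big(r^{-\beta}+w^{1-\beta}/r\big)
\lesssim r^{d/2}w^{-\gamma}.
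\]
The field $\bs\zeta$ is supported in $W$, is orthogonal to all constrained
fields, and has $\|\bs\zeta\|_0\lesssim r^{d/2}$. Moreover,
\[
\int\vv\cdot\bs\zeta\,d\xx=r^2\|\partial_2\psi\|_0^2+O(r^dw/r)\gtrsim r^d .
\]
Hence $\omega(\vv,w)\gtrsim r^{d/2}\gtrsim w^\gamma\|\vv\|_\beta$. This proves
$\Theta(w_k)\gtrsim w_k^\gamma$, and monotonicity gives the bound for all $t$.
\end{proof}

\subsection{A Domain with a Cusp}

For $0<\alpha<1$ consider
\begin{equation}\label{eq:cusp}
\cD=\{(\yy,u)\in\R^{d-1}\times\R:|\yy|<1,\ -1<u<|\yy|^\alpha\}.
\end{equation}
This domain satisfies an interior cone condition and has no cavities. Its
boundary is of class $C^{0,\alpha}$, and it is Lipschitz except at the origin.

\begin{theorem}\label{thm:cusp}
Let $\cD$ be given by \eqref{eq:cusp} and let $\nu=1-\alpha$. In the
divergence-free case,
\begin{equation}\label{eq:cusprate}
\Theta(t)\asymp\begin{cases}
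t^{\frac{\tau(2\beta-\nu)}{2\tau+\nu}},&d=2,\\[2pt]
t^{\frac{\tau\beta}{\tau+\nu}}\,
\big(\log\frac2t\big)^{\frac{\tau+\nu-\beta}{2(\tau+\nu)}},&d=3,\\[2pt]
t^{\frac{\tau\beta}{\tau+\nu}},&d\ge4.
\end{cases}
\end{equation}
In the rotation-free case the same holds for $d=2$, while
$\Theta(t)\asymp t^\beta$ for $d\ge3$.
\end{theorem}

\begin{proof}
It suffices to consider small $t$. Let $m=d-1$. For small $w>0$ put
$r=w^\alpha$, so that $w/r=w^\nu$, and
\[
\Lambda=\Lambda(w)=w^{m-2}\int_w^{2r}s^{1-m}\,ds .
\]
Thus $\Lambda$ is comparable to $w^{-\nu}$, $\log(1/w)$ and $1$ for $d=2$,
$d=3$ and $d\ge4$, respectively. Choose $w$ such that
\begin{equation}\label{eq:w}
w^{2\tau+2\nu}\Lambda(w)=t^{2\tau}.
\end{equation}
Then $w^\beta\Lambda^{1/2}$ is comparable to the right-hand side of
\eqref{eq:cusprate}, which dominates $t^\beta$. By Theorem \ref{thm:scalar} we
have to prove $\Gamma(t)^2\asymp w^{2\beta}\Lambda$.

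Near the origin, $\cU=\{u>0,\ |\yy|<u^{1/\alpha}\}$, and
$\delta\asymp u^{1/\alpha}-|\yy|$ on this set. The tip of $\cU$ lies in the
tube $T=\{|\yy|<w,\ 0<u<r\}$. For a small fixed $c>0$, the set
$W=\{\delta\ge cw\}$ contains $T'=\{|\yy|<cw,\ r/2<u<r\}$, and
$|T'|\asymp|T|$.

{\em Lower bound.} Let $\zeta(\yy)$ be the radial Lipschitz function which is
$1$ for $|\yy|\le w$, is $0$ for $|\yy|\ge2r$, and is harmonic in between.
Then $\int|\nabla\zeta|^2d\yy\asymp w^{m-2}/\Lambda$, and
$\int\zeta^2\lesssim r^2\int|\nabla\zeta|^2$ by Friedrichs' inequality. Put
$\phi=\zeta(\yy)\psi(u/r)$ with a fixed nonzero
$\psi\in C_c^\infty(\frac12,1)$. By density, $\phi$ may be used in
\eqref{eq:Gamma}. On $\cU\cap\supp\phi$ we have $\zeta=1$ and $\delta\le w$.
Hence, by \eqref{eq:w},
\[
J_t(\phi)\lesssim\frac{rw^{m-2}}\Lambda+\Big(\frac wt\Big)^{2\tau}\frac{w^m}r
=\frac{2rw^{m-2}}\Lambda,\qquad
\int_{T'}\delta^{2\beta-2}\phi^2\gtrsim rw^{m+2\beta-2}.
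\]
This shows $\Gamma(t)^2\gtrsim w^{2\beta}\Lambda$.

{\em Upper bound.} Let $\phi\in C_c^\infty(\cB)$. On $W$ we use \eqref{eq:BS}
with $\kappa=\tau-\alpha$. Since $\beta-\nu-\tau<0$,
\begin{equation}\label{eq:W}
\int_W\delta^{2\beta-2}\phi^2\lesssim w^{2(\beta-\nu-\tau)}
\int_\cU\delta^{2\tau}|\nabla\phi|^2\le w^{2\beta}\Lambda\,J_t(\phi).
\end{equation}

For the tip we use the following inequality in $\R^m$:
\begin{equation}\label{eq:slice}
\int_{|\yy|<w}f^2\lesssim w^2\Lambda\,I,\qquad
I=\int_{|\yy|<2r}\big(|\nabla f|^2+r^{-2}f^2\big).
\end{equation}
To verify it, let $A(s)$ be the mean of $f^2$ over $|\yy|=s$. The trace
inequality gives $A(2r)\lesssim r^{2-m}I\lesssim w^{2-m}\Lambda I$. The
Cauchy--Schwarz inequality along rays gives
$A(w)\lesssim A(2r)+w^{2-m}\Lambda I$. Finally,
$\int_{|\yy|<w}f^2\lesssim w^mA(w)+w^2I$ by Friedrichs' inequality with
boundary term, and $\Lambda\gtrsim1$.

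Let $\bar\phi$ be the mean of $\phi$ over $Z=\{|\yy|<2r,\ 0<u<r\}$. Apply
\eqref{eq:slice} to $\phi-\bar\phi$ for each $u$, integrate, and use the
Poincar\'e inequality on $Z$. This gives
$\int_T|\phi-\bar\phi|^2\lesssim w^2\Lambda\int_Z|\nabla\phi|^2$. Since
$T'\subseteq T\cap W$ and $|T'|\asymp|T|$, it follows that
\[
\int_T\phi^2\lesssim\int_W\phi^2+w^2\Lambda\,J_t(\phi).
\]

Now let $\xx\in\cU\setminus(T\cup W)$. If $c$ is small, $B(\xx,Cw)$ contains a
ball of radius $cw$ that lies in $W$. Near the origin this is seen by moving
towards the axis, because there $u^{1/\alpha}\ge w$. Elsewhere it follows from
the Lipschitz property. We apply the Poincar\'e inequality on these balls
$B(\xx,Cw)$, for a maximal $w$-separated set of such $\xx$, and obtain
\[
\int_{\cU\setminus(T\cup W)}\phi^2\lesssim\int_W\phi^2+w^2J_t(\phi).
\]
Multiply the last two estimates by $w^{2\beta-2}$. As $\delta\lesssim w$
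outside $W$ and $w\lesssim\delta$ on $W$, they combine with \eqref{eq:W} to
$\Gamma(t)^2\lesssim w^{2\beta}\Lambda$.

{\em The rotation-free case.} For $d=2$ the map
$(v_1,v_2)\mapsto(-v_2,v_1)$ exchanges the two constraints. It also exchanges
the admissible classes, since $\cD$ is simply connected and has no cavities.
For $d\ge3$ the domain is quasiconvex, and Proposition \ref{prop:qc} applies.
Indeed, if $|\yy_1|\le|\yy_2|$, move from $(\yy_1,u_1)$ radially to the radius
$|\yy_2|$, then vertically to the height $u_2$, and then along a great circle
to $(\yy_2,u_2)$.
\end{proof}

\section{Error Analysis}

We now transfer these results to the predictive mean. Assumption \ref{ass:D}
and $h\le h_0$ remain in force, and $\KK$ is either of the two kernels. The
space $W_p^s(\cD)$ carries the quotient norm from $W_p^s(\cB)$, which
dominates the intrinsic Sobolev or Slobodeckij norm.

\begin{assumption}\label{ass:s}
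Let $1\le p\le\infty$, $s\ge0$ and $\mu=s+d(1/2-1/p)_+$. Either $\mu<\beta$,
or $\mu=\beta$ and $2\le p<\infty$.
\end{assumption}

Under this assumption, the Sobolev and Gagliardo--Nirenberg inequalities on
$\cB$ give
\begin{equation}\label{eq:GN}
\|f\|_{W_p^s(\cD)}\lesssim t^{-\mu}\big(\|f\|_0+t^\beta\|f\|_\beta\big),
\qquad0<t\le1 .
\end{equation}

\subsection{Error Analysis for Arbitrary Fields and Data}

A single estimate covers interpolation and approximation, with or without
noise. The target does not have to satisfy the constraint.

\begin{theorem}[Direct Estimate]\label{thm:direct}
Let Assumptions \ref{ass:D} and \ref{ass:s} hold. For all
$\vv\in H^\beta(\R^d)^d$, all $X\subseteq\cD$ with $h\le h_0$, all
$\lambda\ge0$ and all noise vectors $\cEE$,
\[
\|\vv-\mm_{N,\lambda}\|_{W_p^s(\cD)^d}\lesssim
h_\lambda^{-\mu}\Big(\frac{h_\lambda}{q_\lambda}\Big)^{\tau}
\Big(q_\lambda^\beta\|\vv\|_\beta+\omega(\vv,q_\lambda)
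+q^{d/2}\|\cEE\|_{\ell_2}\Big).
\]
For admissible $\vv$, the first two terms in the last bracket add up to at
most $\Theta(q_\lambda)\|\vv\|_\beta$.
\end{theorem}

\begin{proof}
Write $t=q_\lambda$, $T=h_\lambda$, and let $A$ be the last bracket. Take
$\vv=\bS+\ee$ on $\cD$ from Theorem \ref{thm:K}. Then $\YY=\bS|X+\cEE'$ with
$\cEE'=\cEE+\ee|X$. By \eqref{eq:discrete} and $q\le t$ we have
$q^{d/2}\|\cEE'\|_{\ell_2}\lesssim A$. Let
\[
\uu=\bS-\QQ\YY=(\bS-\QQ\bS)-\QQ\cEE' .
\]
From \eqref{eq:Q} and Lemma \ref{lem:stab} we obtain
\begin{equation}\label{eq:norm}
\|\uu\|_\cH+\|\QQ\YY\|_\cH\lesssim t^{-\tau}A .
\end{equation}
Since $q^{-d/2}t^\tau\le h^{\tau-d/2}+\sqrt\lambda$, the bounds \eqref{eq:Q}
also give
\[
\|\uu\|_{\ell_2(X)}\le\sqrt\lambda\,\|\bS\|_\cH+\|\cEE'\|_{\ell_2}
\lesssim\big(h^{\tau-d/2}+\sqrt\lambda\big)t^{-\tau}A .
\]
Therefore $\|\uu\|_{L_2(\cD)}\lesssim(T/t)^\tau A$. This follows from
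\eqref{eq:sampling} if $T<1$, and directly from \eqref{eq:norm} if $T=1$. By
\eqref{eq:weighted}, the same bound holds on $\{\delta\le2T\}$.

The field $\ff=\ee+\uu-\eta_T*\uu+\chi_T(\eta_T*\uu)$ agrees with
$\vv-\mm_{N,\lambda}$ on $\cD$. By \eqref{eq:moll} and $t\le T$ it satisfies
$\|\ff\|_0+T^\beta\|\ff\|_\beta\lesssim(T/t)^\tau A$. An application of
\eqref{eq:GN} at the scale $T$ completes the proof.
\end{proof}

\begin{remark}
On a Lipschitz domain $\Theta(t)\asymp t^\beta$ by Theorem \ref{thm:holder}.
For admissible $\vv$ the bound is then at most a multiple of
\[
h^{-\mu}\big(h^\tau+\sqrt\lambda\,h^{d/2}\big)
\Big(q_\lambda^{\beta-\tau}\|\vv\|_\beta
+\frac{\|\cEE\|_{\ell_2}}{q^{\tau-d/2}+\sqrt\lambda}\Big).
\]
Replacing $q_\lambda$ by the smaller number $q$ gives the bounds of the four
theorems in \cite[Section 4]{LSW}, subject to Remark \ref{rem:shell}. Keeping
$q_\lambda$ gives more. For $\lambda=h^{2\tau-d}$ we have $h_\lambda\asymp h$
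and $h_\lambda/q_\lambda\asymp\rho^{d/(2\tau)}$, so that for exact data
\[
\|\vv-\mm_{N,\lambda}\|_{W_p^s(\cD)^d}\lesssim
h^{\beta-\mu}\rho^{(\tau-\beta)d/(2\tau)}\|\vv\|_\beta .
\]
The power of $\rho$ stays below $d/2$ however smooth the prior is, whereas it
is $\tau-\beta$ in \cite{LSW}. We do not claim that our power is optimal.
\end{remark}

Next we show that $\omega$ is the right quantity for each individual field.
The device of selecting sites at which a discrete error is controlled by the
$L_2$ error is taken from the scalar inverse theory of Wenzel \cite{We}.

\begin{theorem}[Inverse Estimate]\label{thm:inverse}
Let Assumption \ref{ass:D} hold, and let $0<\gamma\le\beta$ and $\gamma<\tau$.
For every $\vv\in H^\beta(\R^d)^d$,
\[
\|\vv\|_\beta+\sup_Xh^{-\gamma}\|\vv-\II_X\vv\|_{L_2(\cD)}\asymp
\|\vv\|_\beta+\sup_{0<t\le1}t^{-\gamma}\omega(\vv,t),
\]
where $X$ runs through the sets with $h\le h_0$ and $\rho\le5$. In particular,
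the worst-case error over the admissible unit ball is $O(h^\gamma)$ on these
sets if and only if $\Theta(t)=O(t^\gamma)$.
\end{theorem}

\begin{proof}
The bound $\lesssim$ follows from Theorem \ref{thm:direct}. For the converse,
assume that the left-hand side has a finite value $A$. Let $t_k=2^{-k-1}h_0$
for $k\ge0$, and $\bS_{-1}=\bs0$.

Given $\bS_{k-1}\in\cH$, take a maximal $t_k$-separated subset $\{\yy_i\}$ of
$\cD$. In each set $\cD\cap B(\yy_i,t_k/4)$ choose a point at which
$|\vv-\bS_{k-1}|^2$ does not exceed its mean over that set. The chosen points
form a set $X_k$ with $h\le5t_k/4$ and $q\ge t_k/4$. By Assumption
\ref{ass:D},
\[
t_k^{d/2}\|\vv-\bS_{k-1}\|_{\ell_2(X_k)}\lesssim\|\vv-\bS_{k-1}\|_{L_2(\cD)} .
\]
Put $\bS_k=\II_{X_k}\vv=\II_{X_k}\bS_{k-1}+\II_{X_k}(\vv-\bS_{k-1})$. Then
$\|\vv-\bS_k\|_{L_2(\cD)}\lesssim At_k^\gamma$. By \eqref{eq:Q} and Lemma
\ref{lem:stab},
\[
\|\bS_k\|_\cH\le\|\bS_{k-1}\|_\cH+Ct_k^{-\tau}\|\vv-\bS_{k-1}\|_{L_2(\cD)} .
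\]
As $\gamma<\tau$, summation gives $\|\bS_k\|_\cH\lesssim At_k^{\gamma-\tau}$.
Now \eqref{eq:converse} yields $\omega(\vv,t_k)\lesssim At_k^\gamma$. The
monotonicity properties of $\omega$ extend this to all $t\in(0,1]$.
\end{proof}

\subsection{Two-Sided Error Analysis with and without Gaussian Noise}

Finally, let $\rho\le\rho_0$ and allow constants to depend on $\rho_0$. Then
$N\asymp h^{-d}$ and $q_\lambda\asymp h_\lambda$. Let the $\bs\epsilon_j$ be
independent with distribution $\mathcal N(\bs0,\sigma^2I_d)$, where
$\sigma\ge0$, and define
\[
\cR_\sigma(X,\lambda)=\sup\Big\{\big(\E\|\vv-\mm_{N,\lambda}\|_{L_2(\cD)}^2
\big)^{1/2}:\vv\mbox{ admissible},\ \|\vv\|_\beta\le1\Big\}.
\]
We call the profile {\em regular} if $\Theta(t)\asymp t^\beta$, or if there is
a $\kappa<\tau$ with $\Theta(\varepsilon t)\gtrsim\varepsilon^\kappa\Theta(t)$
for all $\varepsilon,t\in(0,1]$. Lipschitz domains, the comb \eqref{eq:comb}
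and the cusp \eqref{eq:cusp} have regular profiles. The variance below is
bounded by the eigenvalue argument familiar from smoothing splines and kernel
ridge regression \cite{U,CDV}.

\begin{theorem}[Two-Sided Estimate]\label{thm:risk}
Let Assumption \ref{ass:D} hold, and let $h\le h_0$, $\rho\le\rho_0$ and
$\lambda,\sigma\ge0$. With constants independent of $\sigma$,
\[
\cR_\sigma(X,\lambda)\lesssim\Theta(h_\lambda)+\sigma(Nh_\lambda^d)^{-1/2}.
\]
If the profile is regular, then
$\cR_\sigma(X,\lambda)\gtrsim\Theta(h_\lambda)$. Moreover, there is a $t_0>0$
such that $\cR_\sigma(X,\lambda)\gtrsim\sigma(Nh_\lambda^d)^{-1/2}$ whenever
$h_\lambda\le t_0$.
\end{theorem}

\begin{proof}
Let $t=h_\lambda$. As the noise is centered,
$\cR_\sigma^2=\cR_0^2+\sigma^2V$, where $V$ is the squared Hilbert--Schmidt
norm of $\QQ:\R^{dN}\to L_2(\cD)^d$. Theorem \ref{thm:direct} gives
$\cR_0\lesssim\Theta(t)$.

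{\em Upper bound for $V$.} The field $\QQ\YY$ is its own interpolant. Hence
\eqref{eq:sampling} and Lemma \ref{lem:stab} with $\lambda=0$ give
$\|\QQ\YY\|_{L_2(\cD)}\lesssim h^{d/2}\|\QQ\YY\|_{\ell_2(X)}$. If
$k_1\ge k_2\ge\cdots$ are the eigenvalues of $\KK(X,X)$, then
\[
NV\lesssim\sum_i\Big(\frac{k_i}{k_i+\lambda}\Big)^2 .
\]
For $\lambda\le h^{2\tau-d}$ the sum is at most $dN\asymp t^{-d}$.

For $\lambda>h^{2\tau-d}$ we have $t^{2\tau}\le4\lambda h^d$. Take
$X'\subseteq\cD$ with $O(t^{-d})$ points and fill distance at most
$\min\{t,h_0\}$. Let $\KK'$ be the predictive covariance for exact data at
$X'$. Then $\KK(X,X)-\KK'(X,X)$ has rank $n\lesssim t^{-d}$. By the power
function identity \cite[Section 3]{LSW} and Theorem \ref{thm:direct} with
$\beta=\tau$, $s=0$ and $p=\infty$,
\[
\|\KK'(\xx,\xx)\|_2=\sup_{\|\uu\|_\cH\le1}|\uu(\xx)-\II_{X'}\uu(\xx)|^2
\lesssim t^{2\tau-d},\qquad\xx\in\cD .
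\]
Weyl's inequalities give
$\sum_{i>n}k_i\le{\rm tr}\,\KK'(X,X)\lesssim Nt^{2\tau-d}$. So the sum above is
at most $n+\lambda^{-1}\sum_{i>n}k_i\lesssim t^{-d}$ in this case, too.

For the lower bounds, fix a ball $B_0$ with $2B_0\subseteq\cD$ and a nonzero
field $\bs b=\cL\Delta^M\ff$ with $\ff\in C_c^\infty(B(\bs0,1))^d$. For
$r\le1$, every combination $\uu$ of disjointly supported fields
$\bs b((\cdot-\bs a)/r)$ is admissible and satisfies $\omega(\uu,\cdot)=0$ and
$\|\uu\|_\beta\lesssim r^{-\beta}\|\uu\|_0$.

{\em Lower bound for $V$.} Let $r=C_0t$ with a large constant $C_0$, and let
$t_0$ be small. Consider the span of $n\asymp r^{-d}$ such fields supported in
$B_0$. On this span, Theorem \ref{thm:direct} gives
$\|\uu-\QQ\uu\|_{L_2(\cD)}\le CC_0^{-\beta}\|\uu\|_0\le\frac12\|\uu\|_0$.
Together with \eqref{eq:discrete},
\[
\|\QQ\uu\|_{L_2(\cD)}\ge\tfrac12\|\uu\|_0\gtrsim q^{d/2}\|\uu\|_{\ell_2(X)} .
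\]
In particular, $\uu\mapsto\uu|X$ is injective on the span. So $\QQ$ has $n$
singular values $\gtrsim q^{d/2}$, and $V\gtrsim(Nt^d)^{-1}$.

{\em Lower bound for $\cR_0$.} Let $r=\varepsilon t$ with small $\varepsilon$,
and $\uu=\bs b((\cdot-\bs a)/r)$. Averaging over $\bs a\in B_0$, we find a
center with $\|\uu\|_{\ell_2(X)}^2\lesssim N\|\uu\|_0^2$. Lemma \ref{lem:stab}
then gives $\|\QQ\uu\|_\tau\lesssim t^{-\tau}\|\uu\|_0$. The vanishing moments
of $\bs b$ imply $\|\uu\|_{-\tau}\lesssim r^\tau\|\uu\|_0$. Hence
$|\int\uu\cdot\QQ\uu|\le C\varepsilon^\tau\|\uu\|_0^2$. For a small fixed
$\varepsilon$ it follows that
$\|\uu-\QQ\uu\|_{L_2(\cD)}\ge\frac12\|\uu\|_0\gtrsim t^\beta\|\uu\|_\beta$.
Thus $\cR_0\gtrsim t^\beta$, which settles the case $\Theta(t)\asymp t^\beta$.

In the other case, let $\vv$ be admissible with $\|\vv\|_\beta\le1$. By
\eqref{eq:norm}, $\|\QQ\vv\|_\cH\lesssim t^{-\tau}\Theta(t)$. For any
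$\varepsilon\in(0,1]$, apply \eqref{eq:converse} with $\bS=\QQ\vv$ at the
scale $\varepsilon t$. Taking the supremum over $\vv$ and using
$t^\beta\lesssim\cR_0$, we get
\[
c\,\varepsilon^\kappa\Theta(t)\le\Theta(\varepsilon t)\le
C\big(\varepsilon^\tau\Theta(t)+\cR_0\big).
\]
Since $\kappa<\tau$, a small fixed $\varepsilon$ gives
$\cR_0\gtrsim\Theta(t)$.
\end{proof}

Inserting the profiles computed in Section 3 gives explicit orders. Note that
$\cR_0(X,0)$ is the worst-case $L_2$ error of interpolation with exact data.

\begin{corollary}\label{cor:final}
Let Assumption \ref{ass:D} hold, and let $h\le h_0$ and $\rho\le\rho_0$.
\begin{enumerate}
\item If $\cD$ has a $C^{0,\alpha}$ boundary, then
$\cR_0(X,0)\lesssim h^{\beta-1+\alpha}$ for both kernels. On the comb
\eqref{eq:comb}, $\cR_0(X,0)\asymp h^{\beta-1+\alpha}$.
\item On the cusp \eqref{eq:cusp}, $\cR_0(X,0)$ is comparable to the
right-hand side of \eqref{eq:cusprate} at $t=h$ for the divergence-free
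kernel. For the rotation-free kernel the same holds if $d=2$, while
$\cR_0(X,0)\asymp h^\beta$ if $d\ge3$.
\item Fix $\sigma>0$. If $\Theta(t)\lesssim t^\gamma$ with $\gamma>0$, then
$\lambda\asymp N^{1-2\tau/(2\gamma+d)}$ gives
\[
\cR_\sigma(X,\lambda)\lesssim N^{-\gamma/(2\gamma+d)} .
\]
If $\Theta(t)\asymp t^\gamma$, then
$\inf_{\lambda\ge0}\cR_\sigma(X,\lambda)\asymp N^{-\gamma/(2\gamma+d)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first two statements combine Theorem \ref{thm:risk} with Theorems
\ref{thm:holder} and \ref{thm:cusp}. In the third, the choice of $\lambda$
gives $h_\lambda\asymp N^{-1/(2\gamma+d)}$, which proves the upper bound. If
$\Theta(t)\asymp t^\gamma$, then $\gamma\le\beta$ and the profile is regular.
For $h_\lambda\le t_0$ the risk is then at least a multiple of
$h_\lambda^\gamma+(Nh_\lambda^d)^{-1/2}\ge N^{-\gamma/(2\gamma+d)}$. For
$h_\lambda>t_0$ it is at least a multiple of $\Theta(t_0)$.
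\end{proof}

\begin{remark}
On a Lipschitz domain with $\beta=\tau$, the third statement covers the
correctly specified choice $\lambda=\sigma^2$ and gives the rate
$N^{-\tau/(2\tau+d)}$ known from the scalar case. The corresponding $L_2$
bound in the final corollary of \cite{LSW} contains a term of size $\sigma$.
\end{remark}

\begin{remark}
The losses in Corollary \ref{cor:final} are caused by the constraint. By
\eqref{eq:sampling}, interpolating each component with a scalar kernel for
$H^\beta(\R^d)$ has the order $\beta$ on all these domains. Moreover, for
$\tau>\beta$ the divergence-free order $\gamma$ at the cusp cannot be obtained
from a bounded divergence-free extension into $H^\gamma(\R^d)^d$. Such an
extension would give $\Theta(t)\lesssim t^\gamma$ for every kernel of order at
least $\beta$, by \eqref{eq:hardy}. But the exponents in \eqref{eq:cusprate}
increase strictly with $\tau$.
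\end{remark}

\end{document}
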